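# Sequential Bayesian Quadrature is Not Rate-Optimal for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding and sequential Bayesian quadrature (SBQ) never move a sample once it has been placed. For Sobolev kernels and regular targets, this is known to cost SBQ only a constant factor in the error. We show that for the Gaussian kernel it can cost a fixed fraction of the exponent, whatever selection rule and weights are used. For every density on an interval, the best sequential rate is the square root of the optimal rate, and this is the exact rate of SBQ. In every dimension, we give densities for which no sequential method is rate-optimal. We prove the same for every Gaussian mixture on the line and every bandwidth. For these mixtures, the factor lost in sample size tends to 2 for wide kernels, while a staggered design reduces it to at most $1/\log 2+o(1)$ for narrow ones.

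## 1 INTRODUCTION

**The problem: Samples that cannot be moved.** Bayesian quadrature (BQ) estimates $\int f(x)p(x)\,dx$ by an optimally weighted sum of values of $f$. Huszár and Duvenaud (2012) identified its posterior variance with a squared maximum mean discrepancy (MMD), and studied SBQ, which minimises this quantity one sample at a time. Using a Gaussian kernel, they observed convergence faster than $\mathcal O(1/N)$. They compared the greedy samples with the best set of the same size through approximate submodularity, and asked for the optimal rate.

For general bounded kernels, SBQ has error $\mathcal O(N^{-1/2})$ (Pronzato, 2023). Karvonen and Santin (2026) recently proved that it attains the optimal rate for Sobolev kernels, when the target is doubling and its support satisfies a cone condition. For the Gaussian kernel and a Gaussian target on the line, Karvonen et al. (2021) constructed exponentially convergent rules that are not nested, and nested rules with a weaker bound. The minimal-error lower bounds they give hold for all rules, so they cannot show whether nesting has a cost.

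Two obstructions to nesting are well known. Owen (2016) showed that equally weighted sequences cannot converge at high order for all $N$, but at polynomial rates unequal weights remove this obstruction (Hickernell et al., 2012). The extensions of Kronrod (1965) and Patterson (1968) reflect the fact that raising the degree of a Gauss rule requires doubling its size. That fact concerns exact polynomial integration, and does not cover rules that are only nearly optimal.

**Summary of contributions.** We measure the cost of nesting by a *price* $\Pi$, the asymptotic factor by which the best sequence needs more samples than the best unrestricted set. Our lower bounds allow weights of any sign and size. We make three contributions for the Gaussian kernel.

First, $\Pi=2$ for every density on a compact interval. Up to factors exponential in $N$, the optimal error is $1/N!$, while every sequence has error at least $1/\sqrt{j!}$ at some $j$ in each window $[N,2N]$. This determines the rate of SBQ.

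Second, in every dimension there are explicit densities with $\Pi>1.04$.

Third, $1.001<\Pi\le2$ for every Gaussian mixture on the line and every bandwidth. The error of SBQ therefore exceeds the optimum by an exponentially large factor infinitely often. The price tends to 2 as the kernel widens, and is at most $1/\log2+o(1)\approx1.443$ as it narrows.

## 2 SEQUENTIAL DESIGNS

### 2.1 The Price of Nesting

Let $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$, with reproducing kernel Hilbert space $\mathcal H$, and let $p$ be a probability density on $\mathcal X\subseteq\mathbb R^d$. The BQ error of a finite set $X\subset\mathcal X$ is

$$e(X)=\min_{w}\ \sup_{\|f\|_{\mathcal H}\le1}\Big|\int fp-\sum_{x\in X}w_xf(x)\Big|.$$

Let $e_N^*$ be its infimum over sets of $N$ points, and $N^*(\varepsilon)$ the smallest size of a set with $e(X)\le\varepsilon$.

A *design* is a sequence $x_1,x_2,\dots$ in $\mathcal X$. Write $e_N=e(\{x_1,\dots,x_N\})$, and let $N(\varepsilon)$ be the first $N$ with $e_N\le\varepsilon$. The price is

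$$\Pi=\inf_{\text{designs}}\ \limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{N^*(\varepsilon)}.$$

A lower bound on $\Pi$ applies to herding and to SBQ, with exact or approximate optimisation. It also applies to methods that plan the whole sequence in advance.

We write $L=\log(1/\varepsilon)$ and $\mu(g)=\int g\,d\mu$. The polynomials of total degree at most $n$ form a space $\mathcal P_n$ of dimension $M_n=\binom{n+d}{d}$. Positive constants $c,C$ may change between occurrences and, unless stated otherwise, may depend on $p$, $\mathcal X$ and $\ell$.

### 2.2 Polynomial Test Functions

Suppose that $\mathcal X$ is compact. Fix a cube $\Omega\supseteq\mathcal X$ and put $\mu(dx)=e^{-|x|^2/2\ell^2}p(x)\,dx$. We use three standard facts, for $m\ge1$.

**(F1)** On $\mathcal P_m$, the $L^2(\mu)$ norm, the supremum norm on $\Omega$ and the Euclidean norm of the coefficients agree up to a factor $C^m$.

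Only the lower bound for $L^2(\mu)$ needs comment. The density of $\mu$ is bounded below on some set of positive measure, and $P^2\le C\mu(P^2)$ on at least half of that set. Now apply the inequality of Brudnyi and Ganzburg (1973): for measurable $E\subseteq\Omega$ and $P\in\mathcal P_m$, we have $\sup_\Omega|P|\le(4d|\Omega|/|E|)^m\sup_E|P|$.

**(F2)** The functions $x^\alpha e^{-|x|^2/2\ell^2}/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Let $Q$ be the BQ rule on $X$, viewed as a signed measure and multiplied by $e^{-|x|^2/2\ell^2}$. Then

$$|\mu(P)-Q(P)|\le e(X)\,C^m\sqrt{m!}\,\sup_\Omega|P|,\qquad P\in\mathcal P_m.\tag{1}$$

**(F3)** If $\|f\|_{\mathcal H}\le1$, the $m$-th derivative of $f$ in any unit direction is at most $\ell^{-m}\sqrt{(2m-1)!!}\le C^m\sqrt{m!}$ in absolute value. By Taylor's theorem, a positive rule on $\mathcal X$ that integrates $\mathcal P_{m-1}$ exactly against $p$ has MMD at most $C^m/\sqrt{m!}$.

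## 3 THE EXACT RATE ON AN INTERVAL

Parts (a) and (b) below are routine; see Yarotsky (2013) for Gaussian interpolation at arbitrary nodes. Part (c) says that no design can sustain an advantage over arbitrary nodes.

**Proposition 1.** *Let $p$ be any density on a compact interval $\mathcal X$. There are $c,C>0$ such that, for all $N\ge1$:*

*(a) $c^N/N!\le e_N^*\le C^N/N!$.*

*(b) Every set $X$ of $N$ distinct points has $e(X)\le C^N/\sqrt{N!}$.*

*(c) For every design, some $j\in[N,2N]$ has $e_j\ge c^j/\sqrt{j!}$.*

*Consequently $\Pi=2$.*

*Proof.* Write $\omega_j(x)=\prod_{i\le j}(x-x_i)$. This polynomial is monic, so (F1) gives $\mu(\omega_N^2)\ge c^N$. Applying (1) to $\omega_N^2$ proves the lower bound in (a). The upper bound is (F3) for the Gauss rule of $p$. For (b), integrate the polynomial interpolant of $f$. Its error is at most $|\mathcal X|^N\sup|f^{(N)}|/N!$, and (F3) applies.

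For (c), expand $\omega_N$ in Newton form at the *later* points $x_{N+1},x_{N+2},\dots$, and multiply by $\omega_N$:

$$\omega_N^2=\sum_{i=0}^Na_i\,\omega_{N+i}.$$

Here $a_i=\omega_N^{(i)}(\xi_i)/i!$ for some $\xi_i\in\mathcal X$. Hence $|a_i|\le\binom Ni|\mathcal X|^{N-i}$ and $\sum_i|a_i|\le(1+|\mathcal X|)^N$. Integrating against $\mu$ shows that $|\mu(\omega_j)|\ge c^N$ for some $j\in[N,2N]$. Since $\omega_j$ vanishes at the first $j$ points, (1) gives (c).

Finally, (a) gives $N^*(\varepsilon)\sim L/\log L$. By (b), a design of distinct points has $N(\varepsilon)\le(2+o(1))L/\log L$. By (c), every design satisfies the reverse inequality along a sequence $\varepsilon\to0$. ∎

Thus every design of distinct points, including SBQ, satisfies

$$\liminf_{N\to\infty}\frac{\log(1/e_N)}{N\log N}=\frac12,\qquad\text{whereas}\qquad\lim_{N\to\infty}\frac{\log(1/e_N^*)}{N\log N}=1.$$

The window in (c) cannot be shortened to $[N,(2-\delta)N]$. For the semicircle density, the Gauss nodes with $N=2^i-1$ are nested. A design passing through them has $e_j\le C^N/N!$ for all $j\ge N$.

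## 4 RELATING TWO NESTED RULES

The Newton expansion is one-dimensional and loses a factor $C^N$. To go further, we study the difference of two nested rules as a quadratic form.

Fix a reference measure $\mu$ with a density and finite moments. For a positive measure $\lambda$, let $h_n(\tau)$ count the eigenvalues greater than $\tau$ of the form $\lambda(u^2)$ relative to $\mu(u^2)$ on $\mathcal P_n$. This is a numerical version of the Hilbert function of the support of $\lambda$. Inequality (2) below is the analogue of a familiar bound for Cayley–Bacharach sets (Geramita et al., 1993).

Call a signed measure $Q$ *$\eta$-accurate on $\mathcal P_n$* if $|Q(u^2)-\mu(u^2)|\le\eta\mu(u^2)$ for all $u\in\mathcal P_n$. When $\eta<1$, such a measure has at least $M_n$ positive atoms. Otherwise some nonzero $u\in\mathcal P_n$ would vanish on all of them.

**Lemma 2.** *Let $X\subseteq X'$ have at most $N$ and $N'$ points, and let $n\le n'$. Suppose that $Q$, supported on $X$, is $\eta$-accurate on $\mathcal P_n$, and that $Q'$, supported on $X'$, is $\eta$-accurate on $\mathcal P_{n'}$. For $\lambda=|Q'-Q|$ and $0<4\eta\le\tau\le1/2$,*

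$$h_n(\tau)\le N'/2,\tag{2}$$

$$h_{n'}(\tau/26)\ge h_n(\tau)+2M_{n'}-N-N'.\tag{3}$$

*Proof.* Write $Q'-Q=D_+-D_-$ for the Jordan decomposition. Put $\|u\|^2=\mu(u^2)$ and $|u|_\lambda^2=\lambda(u^2)$. Let $V\subseteq\mathcal P_n$ be spanned by the eigenvectors counted by $h_n(\tau)$. For $v\in V$,

$$|D_+(v^2)-D_-(v^2)|\le2\eta\|v\|^2\le\tfrac12|v|_\lambda^2,$$

so $D_\pm(v^2)\ge|v|_\lambda^2/4$. Each of $D_\pm$ therefore has at least $\dim V$ atoms. These atoms form disjoint subsets of $X'$, which proves (2).

Let $W\subseteq\mathcal P_{n'}$ consist of the polynomials vanishing on $X$ and on the negative atoms of $Q'$. There are at most $N'-M_{n'}$ such atoms, so $\dim W\ge2M_{n'}-N-N'$. Every $w\in W$ vanishes on the support of $D_-$ and satisfies $|w|_\lambda^2=Q'(w^2)\ge\tau\|w\|^2$.

For $u=v+w$ with $v\in V$ and $w\in W$, we obtain

$$|u|_\lambda^2\ge D_-(u^2)=D_-(v^2)\ge|v|_\lambda^2/4.$$

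Hence $|v|_\lambda\le2|u|_\lambda$ and $|w|_\lambda\le3|u|_\lambda$, so $\|v\|+\|w\|\le5\tau^{-1/2}|u|_\lambda$. The sum $V+W$ is therefore direct, and $|u|_\lambda^2\ge\tau\|u\|^2/25$ on it. The min–max principle gives (3). ∎

Suppose both rules have nearly the minimal number of nodes and $n'$ is moderately larger than $n$. Then (2) says that $\lambda$ detects little more than half of $\mathcal P_n$ at most, while (3) says that it detects almost all the dimensions added in $\mathcal P_{n'}$. The next two sections show that these statements are incompatible.

## 5 HIGHER DIMENSIONS

We return to the compact setting of Section 2.2. The next lemma is a stable form of a consequence of Macaulay's (1927) theorem on Hilbert functions. Its proof adapts the trace monotonicity idea behind Arveson's (2000) curvature invariant.

**Lemma 3.** *There is $K\ge1$ such that, for every finite positive measure $\lambda$ on $\mathcal X$, all $\tau>0$ and all $1\le n\le n'\le2n$,*

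$$\frac{h_{n'}(K^n\tau)}{M_{n'}}\le\frac{h_n(\tau)}{M_n}+\frac1n.$$

*Proof.* Identify $\mathcal P_m$ with the forms of degree $m$ in $x_0,\dots,x_d$, by setting $x_0=1$. Declare the monomials orthogonal, with $\|x^\alpha\|^2=\alpha!/m!$. By (F1), it suffices to prove the lemma with these norms in place of $L^2(\mu)$.

Let $A_m$ represent the form $\lambda(u^2)$ on $\mathcal P_m$, and let $S_i:\mathcal P_m\to\mathcal P_{m+1}$ be multiplication by $x_i$. Evaluation on monomials gives

$$\sum_{i=0}^dS_iS_i^*=I,\qquad\sum_{i=0}^dS_i^*S_i=\frac{M_{m+1}}{M_m}I.$$

Thus $\Psi(A)=(M_m/M_{m+1})\sum_iS_i^*AS_i$ is a positive map that preserves the identity and the normalised trace. Also $\Psi(A_{m+1})\le BA_m$, where $B=\max_{\mathcal X}(1+|x|^2)$.

For concave $\varphi$, Jensen's inequality on each eigenvector of $\Psi(A)$ gives $\operatorname{tr}\Psi(\varphi(A))\le\operatorname{tr}\varphi(\Psi(A))$. It follows that

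$$\theta_m(\tau)=M_m^{-1}\operatorname{tr}\min(1,A_m/\tau)$$

satisfies $\theta_{m+1}(B\tau)\le\theta_m(\tau)$. Therefore

$$\frac{h_{n'}(nB^n\tau)}{M_{n'}}\le\theta_{n'}(nB^n\tau)\le\theta_n(n\tau)\le\frac{h_n(\tau)}{M_n}+\frac1n.\qquad∎$$

A rule exact on $\mathcal P_{2n}$ needs at least $M_n$ nodes (Stroud, 1971). Call $p$ *tight* if it has positive rules on $\mathcal X$ that are exact on $\mathcal P_{2n}$ and use $(1+o(1))M_n$ nodes. The product arcsine density on the square is tight (Morrow and Patterson, 1978).

Tight densities exist in every dimension, by the symmetrisation construction of Berens et al. (1995). Let $p$ be the joint density of the $d$ elementary symmetric functions of a uniform point in $[-1,1]^d$. A polynomial of total degree $2n$ in these functions has degree at most $2n$ in each original variable. The image of the tensor Gauss rule with $n+1$ points per axis is therefore exact on $\mathcal P_{2n}$. It has one node for each multiset of $d$ Gauss points, which makes $M_n$ nodes.

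**Proposition 4.** *In every dimension, every tight density has*

$$\Pi\ge\frac4{1+2\sqrt2}>1.04.$$

*Proof.* Fix $\delta>0$ and put $\varepsilon_n=n^{-(1+\delta)n}$. Tightness and (F3) give $N^*(\varepsilon_n)\le((1+2\delta)^d+o(1))M_n$. Since $\delta$ is arbitrary, it suffices to show that a design with $N(\varepsilon_n)\le\beta M_n$ for all large $n$ must have $\beta\ge4/(1+2\sqrt2)$.

Take $n'=\lceil2^{1/(2d)}n\rceil$, so that $R=M_{n'}/M_n\to\sqrt2$. Let $Q,Q'$ be the rules of (F2) on the first $N=N(\varepsilon_n)$ and $N'=N(\varepsilon_{n'})$ points. By (1) and (F1), Lemma 2 applies with $\eta=C^nn^{-\delta n}$.

Fix an integer $J$, and put $\tau_j=(26K^n)^{-j}$ for $1\le j\le J+1$. For large $n$, all these thresholds lie in $[4\eta,1/2]$. Some $j\le J$ satisfies $h_n(\tau_{j+1})-h_n(\tau_j)\le M_n/J$. Using (3), Lemma 3 and (2),

$$2M_{n'}-N-N'\le Rh_n(\tau_{j+1})-h_n(\tau_j)+\frac{M_{n'}}n\le\frac{(R-1)N'}2+\frac{M_{n'}}J+\frac{M_{n'}}n.$$

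Divide by $M_n$, let $n\to\infty$, and then let $J\to\infty$. This gives $\beta\ge4R/(R^2+R+2)$ with $R=\sqrt2$, as required. ∎

## 6 GAUSSIAN MIXTURES

Now let $\mathcal X=\mathbb R$, and let $p$ be a finite Gaussian mixture whose largest component standard deviation is $\sigma$. Samples may be placed anywhere. Define $t>0$ by

$$\sinh t=\frac{\ell}{\sqrt2\,\sigma}.$$

### 6.1 Hermite Coordinates

Put $s=\sigma\sqrt{\tanh t}$, $y=x/s$ and $G(x)=e^{-x^2/2\sigma^2}$. Let $\gamma$ be the standard normal density, and let $\psi_j$ be the orthonormal Hermite functions. Then $\psi_j/\gamma$ is a polynomial of degree $j$, and $|\psi_j|\le1$. Mehler's formula gives

$$G(x)k(x,x')G(x')=\exp\Big(-\frac{y^2+y'^2}2\coth2t+\frac{yy'}{\sinh2t}\Big)=C_t\sum_{j\ge0}e^{-2tj}\psi_j(y)\psi_j(y').\tag{4}$$

Hence, if $fG=\sum_jc_j\psi_j$, then $\|f\|_{\mathcal H}^2=C_t^{-1}\sum_je^{2tj}c_j^2$.

Set $\varrho(y)=sp(sy)/G(sy)$ and $\mu(dy)=\varrho(y)\gamma(y)\,dy$. We have $|\log\varrho(y)|\le C(1+|y|)$. Let $Q$ be the BQ rule on $X$, written in the variable $y$ and multiplied by $\gamma/G$. Testing on $f=P\gamma/G$ gives

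$$|\mu(P)-Q(P)|\le Ce(X)\,e^{tm}\|P\gamma\|_{L^2(dy)},\qquad P\in\mathcal P_m.\tag{5}$$

Write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm. On $\mathcal P_n$, the Hermite ladder operators $u\mapsto u'$ and $u\mapsto yu-u'$ have norm at most $\sqrt{n+1}$. Thus $\|yu\|_\gamma\le2\sqrt{n+1}\|u\|_\gamma$ and $\|(u\sqrt\gamma)'\|_{L^2}\le\sqrt{n+1}\|u\|_\gamma$. The second bound gives

$$\int|(uv\gamma)'|\le2\sqrt{n+1}\,\|u\|_\gamma\|v\|_\gamma,\qquad u,v\in\mathcal P_n.\tag{6}$$

Iterating the first gives $\int u^2e^{y^2/8}\gamma\le\sum_i2^{-i}\binom{n+i}i\|u\|_\gamma^2=2^{n+1}\|u\|_\gamma^2$. Therefore

$$\int_{|y|>3\sqrt n}(1+y^2)(1+\varrho)\,u^2\gamma\le C(2/e)^n\|u\|_\gamma^2.\tag{7}$$

In particular, the $L^2(\mu)$ and $L^2(\gamma)$ norms on $\mathcal P_n$ agree up to a factor $e^{\mathcal O(\sqrt n)}$. Also, (6) gives $\|u^2\gamma\|_{L^2}\le(n+1)^{1/4}\|u\|_\gamma^2$. For fixed $\delta>0$ and large $n$, (5) now shows that

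$$e(X)\le\varepsilon_n:=e^{-2(1+\delta)tn}\quad\Longrightarrow\quad Q\text{ is }e^{-\delta tn}\text{-accurate on }\mathcal P_n.\tag{8}$$

We first need the unrestricted benchmark. Its upper bound is a variant of the scaled Gauss rules of Karvonen et al. (2021).

**Lemma 5.** $N^*(\varepsilon)\sim L/(2t)$.

*Proof.* By (8), $N^*(\varepsilon_n)>n$, which gives the lower bound.

For the upper bound, repeat the change of variables with any $\sigma_1>\sigma$. This gives $t_1<t$ and an integrable function $\varrho_1$. Let $(y_i,w_i)$ be the $N$-point Gauss rule for $\varrho_1\gamma$. Gauss rules do not overestimate even powers of $y$, so expanding $1/\gamma$ gives $\sum_iw_i/\gamma(y_i)\le\int\varrho_1$. The error on $\psi_j/\gamma$ is thus zero for $j<2N$ and at most $2\int\varrho_1$ otherwise. By (4), $e_N^*=\mathcal O(e^{-2t_1N})$. Let $\sigma_1\downarrow\sigma$. ∎

Half of this exponent is attained by weighted uncertainty sampling, a method studied by Kanagawa and Hennig (2019). We use a determinant argument in the style of DeVore et al. (2013).

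**Proposition 6.** $\Pi\le2$.

*Proof.* Keep $\sigma_1>\sigma$, and consider the kernel $\sum_je^{-2t_1j}\psi_j(y)\psi_j(y')$. Choose each point to maximise its posterior variance, and let $v_i$ be the maximum after $i$ points. The product $v_0\cdots v_{N-1}$ is a Gram determinant. By the Cauchy–Binet formula and Hadamard's inequality,

$$\prod_{i<N}v_i\le N^Ne^{-t_1N(N-1)}\prod_{i\ge1}(1-e^{-2t_1i})^{-1}.$$

Some $g\in\operatorname{span}(\psi_0,\dots,\psi_i)$ of unit $L^2$ norm vanishes at the first $i$ points. Since $\int y^2g^2\le2(i+1)$, we have $\sup g^2\ge1/(8\sqrt{i+1})$. Hence $v_i\ge e^{-2t_1i}/(8\sqrt{i+1})$.

Put $b_i=\log v_i+2t_1i$. These two bounds show that the sum of any subset of $b_0,\dots,b_{N-1}$ is at most $\mathcal O(N\log N)$. As $v_i$ decreases, $b_{N-1-j}\ge b_{N-1}-2t_1j$. Summing over $j<N^{2/3}$ gives $b_{N-1}\le o(N)$.

Integrating the kernel interpolant against $\varrho_1$ gives $e_N=\mathcal O(\sqrt{v_N})\le e^{-t_1N+o(N)}$. Thus $\Pi\le2t/t_1$, and we let $\sigma_1\downarrow\sigma$. ∎

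### 6.2 A Loss at Every Bandwidth

The factor $K^n$ in Lemma 3 is too large to use with (8). The following substitute loses only a constant.

**Lemma 7.** *Let $n$ be large and even, $n'=3n/2$ and $a=4\sqrt{n'}$. Let $\lambda$ be a positive measure on $[-a,a]$. Suppose that $\lambda(u^2)\le\tau\|u\|_\gamma^2$ on a subspace $V\subseteq\mathcal P_n$. Then $\lambda(u^2)\le C\tau\|u\|_\gamma^2$ on a subspace of $\mathcal P_{n'}$ of dimension at least $\frac{41}{40}\dim V$, where $C$ is absolute.*

*Proof.* Work in $L^2([-a,a],\gamma)$. By (7), its norm on $\mathcal P_{n'}$ is $(1+o(1))\|\cdot\|_\gamma$. Let $T_m$ be the Chebyshev polynomial, and put $s_m(y)=T_m(y/a)$. On $[-a,a]$, the function $s_m$ has an antiderivative bounded by $a/(m-1)$. Integration by parts and (6) give

$$|\langle s_mu,v\rangle|\le\frac{2a\sqrt{n+1}}{m-1}\|u\|_\gamma\|v\|_\gamma,\qquad u,v\in\mathcal P_n,$$

where the boundary terms are covered by the part of (6) outside $[-a,a]$. For large $n$, the bound is at most $\frac12\|u\|\|v\|$ when $m=20n$, and at most $\frac14\|u\|\|v\|$ when $m=40n$. Since $s_m^2=(1+s_{2m})/2$,

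$$\operatorname{dist}(s_{20n}u,\mathcal P_n)^2\ge\big(\tfrac38-\tfrac14\big)\|u\|^2=\tfrac18\|u\|^2.\tag{9}$$

Let $S$ be multiplication by $s_{n/2}$, which is a contraction, and let $E$ be the orthogonal projection onto $V$. Fix a small absolute constant $\theta$. Let $U\subseteq V$ be spanned by the right singular vectors of $(I-E)S|_V$ with singular values above $\theta$.

Suppose that $\dim V>40\dim U$. Then some nonzero $u\in V$ has $u_l=(ES)^lu\perp U$ for $0\le l<40$. From

$$S^iu-u_i=\sum_{l<i}S^{i-1-l}(I-E)Su_l$$

we get $\operatorname{dist}(S^iu,V)\le40\theta\|u\|$ for $i\le40$. But $s_{20n}u=T_{40}(S)u$, so this contradicts (9) when $\theta$ is small enough. Hence $\dim U\ge\dim V/40$.

The required subspace is the orthogonal sum $V\oplus(I-E)SU$. Indeed, if $z=(I-E)Su$ with $u\in U$, then $\|u\|\le\|z\|/\theta$. Since $|s_{n/2}|\le1$ on the support of $\lambda$,

$$\lambda(z^2)\le2\lambda(u^2)+2\lambda((ESu)^2)\le C\tau\|z\|^2.\qquad∎$$

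**Proposition 8.** *For every Gaussian mixture on the line and every bandwidth, $\Pi\ge884/883>1.001$.*

*Proof.* Fix $\delta>0$, and suppose that a design has $N(\varepsilon_n)\le(1+\beta)n$ for all large $n$. By Lemma 5, and since $\delta$ is arbitrary, it suffices to prove $\beta\ge1/883$.

Take $n,n',a$ as in Lemma 7. Let $Q,Q'$ be the rules on the first $N=N(\varepsilon_n)$ and $N'=N(\varepsilon_{n'})$ points. By (8), Lemma 2 applies with $\eta=e^{-\delta tn}$.

We first show that few points lie outside $[-a,a]$. Suppose that more than $N'-n'$ positive atoms of $Q'$ do. Then some nonzero $u\in\mathcal P_{n'-1}$ vanishes at all the other points, so $Q'((yu)^2)\ge16n'Q'(u^2)$. This contradicts accuracy, because (7) gives $\mu((yu)^2)\le(9n'+o(1))\mu(u^2)$. At most $N'-n'$ points have nonpositive weight. In total, at most $2(N'-n')\le3\beta n$ points lie outside $[-a,a]$.

For $\lambda=|Q'-Q|$, let $g_n(\tau)=n+1-h_n(\tau)$ count the small eigenvalues. Inequalities (2) and (3) give

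$$g_n(\tau)\ge\frac{1-3\beta}4\,n,\qquad g_{n'}(\tau/26)\le g_n(\tau)+\frac52\beta n.\tag{10}$$

Fix $J\ge2$ and put $\tau_j=e^{-j\delta tn/(2J)}$ for $1\le j\le J+1$. These thresholds lie in $[4\eta,1/2]$ for large $n$. Choose $j\le J$ with $g_n(\tau_j)-g_n(\tau_{j+1})\le(n+1)/J$.

Apply Lemma 7 to the restriction of $\lambda$ to $[-a,a]$, with $V$ the eigenspace counted by $g_n(\tau_{j+1})$. Then require the resulting polynomials to vanish at the outside points. The changes of norm cost $e^{\mathcal O(\sqrt n)}$, which the ratio $\tau_j/\tau_{j+1}$ absorbs. Thus

$$g_{n'}(\tau_j/26)\ge\tfrac{41}{40}\,g_n(\tau_{j+1})-3\beta n.$$

Combine this with (10), divide by $n$, and let $n\to\infty$ and then $J\to\infty$. We obtain $(1-3\beta)/160\le11\beta/2$, that is, $\beta\ge1/883$. ∎

### 6.3 Wide Kernels

For large $t$ we can afford the Newton expansion of Section 3. The new difficulty is that distant points make its coefficients large.

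**Proposition 9.** *$\Pi\to2$ as $\ell/\sigma\to\infty$, uniformly over Gaussian mixtures on the line.*

*Proof.* Fix $\delta\in(0,1)$. By Lemma 5 and Proposition 6, it suffices to show that, when $t\ge t_0(\delta)$, no design has

$$e_j\le e^{-(1+5\delta)tj}\quad\text{for all large }j.\tag{11}$$

Suppose that (11) holds. Take $N$ large and $J=\lceil N/\delta\rceil$. Use the variable $z=y/\sqrt J$, and write $z_1,\dots,z_J$ for the first $J$ points. Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$ in $z$.

In this proof, $C$ is absolute and $N$ is large in terms of $p,t,\delta$. For $\deg P\le5J$,

$$\mu(|P|)+\|P\gamma\|_{L^2(dy)}\le C^J|P|_1,\qquad\mu(P^2)\ge C^{-J}|P|_1^2.\tag{12}$$

The first bound follows from Gaussian moments, and the second from integrating over $|z|\le1$.

Let $B>1$ be chosen below. Among the first $\lceil2/\delta^2\rceil$ radii $2,2^B,2^{B^2},\dots$, choose $r$ such that at most $\delta N$ indices $i\le J$ have $r<|z_i|\le r^B$. Define

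$$\pi_j=\prod_{\substack{i\le j\\|z_i|\le r}}(z-z_i),\qquad U=\prod_{\substack{i\le J\\r<|z_i|\le r^B}}\Big(1-\frac z{z_i}\Big),\qquad F_j=\prod_{\substack{i\le j\\|z_i|>r^B}}\Big(1-\frac z{z_i}\Big).$$

Jensen's formula on the unit circle gives $|U\pi_N|_1\ge1$, so $\mu(U^2\pi_N^2)\ge C^{-J}$.

Expand $\pi_N$ in Newton form at those of $z_{N+1},\dots,z_J$ that lie in $[-r,r]$. Multiplying by $\pi_N$ gives

$$\pi_N^2=\sum_{j=N}^J\pi_jR_j,$$

where $R_j$ is constant for $j<J$, and $\deg R_J\le N$. The quotient of $z^m$ by a monic polynomial with roots in $[-r,r]$ has coefficients bounded by $(2r)^m$. Therefore $|R_j|_1\le r^{CJ}$.

Let $H_j$ be the Taylor polynomial of $1/F_j$ of degree $\lfloor\delta N\rfloor$. In the variable $z/r^B$, the absolute coefficient sums of $F_j$ and $H_j$ are at most $2^J$ and $4^J$. Since $1-F_jH_j$ contains only powers above $\delta N$,

$$|1-F_jH_j|_1\le C^Jr^{-B\delta N}.$$

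Put $P_j=U^2\pi_jR_j$. The polynomial $P_jF_jH_j$ vanishes at the first $j$ points. Its degree is at most $j+3\delta N+\deg R_j\le(1+4\delta)j$. Bound its integral by (5), (11) and (12), and bound that of $P_j(1-F_jH_j)$ by (12). Summing over $j$,

$$C^{-J}\le\mu(U^2\pi_N^2)\le r^{CJ}\big(e^{-\delta tN}+r^{-B\delta N}\big).$$

Recall that $J\le2N/\delta$ and $r\ge2$. Choose $B=B(\delta)$ so that the second term on the right is less than half the left side. Then $r$ is bounded in terms of $\delta$, so the same is true of the first term when $t\ge t_0(\delta)$. This is a contradiction. ∎

### 6.4 Narrow Kernels

Propositions 1 and 9 might suggest that the price on the line is always 2. It is not. A narrow kernel lets different regions halve their grid spacing at different times. The averaging that results is the one behind the constant $1/\log2$ of de Bruijn and Erdős (1949) for gaps on a circle.

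**Proposition 10.** *For every fixed Gaussian mixture on the line, $\limsup_{\ell\to0}\Pi\le1/\log2$.*

*Proof.* We use the original variable $x$. Fix a small $\delta>0$, put $m=\lceil1/\delta\rceil$, and take $q>1$ sufficiently close to 1 in terms of $\delta$. With $\sigma_0$ the smallest component standard deviation, set

$$b=\tfrac12\sigma\delta^2(q-1),\qquad\sigma_1^2=\sigma^2+2b^2,\qquad A=\frac1{\ell^2}+\frac1{2\sigma_0^2}+\frac1{2b^2},\qquad\kappa=\frac{\sqrt{2A}}{\sigma_1}.$$

Take $\ell$ small enough that $A\le(1+\delta)/\ell^2$. Constants $C$ may depend on these parameters.

*Local rules.* For a set $I$, let $\chi_I$ be its indicator convolved with $\mathcal N(0,b^2)$. Then $\int p\chi_I\le Ce^{-\operatorname{dist}(0,I)^2/2\sigma_1^2}$. If $\|f\|_{\mathcal H}\le1$, then $f$ is entire and $|f(x+iv)|\le e^{v^2/\ell^2}$. Hence

$$|(fp\chi_I)(x+iv)|\le e^{Av^2}p(x)\chi_I(x).$$

Shifting the contour bounds the Fourier transform of $fp\chi_I$ at frequency $\xi$ by $e^{-\xi^2/4A}\int p\chi_I$. By Poisson summation, for $\xi\ge\kappa\sqrt\delta$, the trapezoidal rule on $(2\pi/\xi)\mathbb Z$ integrates $fp\chi_I$ with error at most

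$$C\exp\Big(-\frac{\xi^2}{4A}-\frac{\operatorname{dist}(0,I)^2}{2\sigma_1^2}\Big).\tag{13}$$

*The design.* At stage $\rho=1,2,\dots$, use the cells $\pm[q^i,q^{i+1})$ with $\delta\rho\le q^i\le\rho$, together with the central interval between them. For a cell of index $i$, choose $\xi$ by rounding

$$\xi_i=\kappa\sqrt{(1+\delta)\rho^2-q^{2i}}$$

up to the set $2^{\mathbb Z+i/m}$. For the central interval, round $\kappa\rho$ up to $2^{\mathbb Z}$. In each case keep the grid points within distance $b\rho/\sigma$ of the interval. The design lists the new points of each stage in turn.

At discarded grid points, $\chi_I\le e^{-\rho^2/2\sigma^2}$. The uncovered part of the line lies outside $[-\rho,\rho]$, and the number of cells at each stage is bounded. By (13), the error after stage $\rho$ is at most $Ce^{-\rho^2/2\sigma_1^2}$.

*Counting points.* For each cell, the retained sets increase with $\rho$, so only its latest stage counts. Its window has length at most $(1+\delta)(q-1)q^i$. A cell no longer in use was last used at a stage at most $q^i/\delta$, so it holds $\mathcal O(\kappa(q-1)q^{2i}/\delta)+1$ points. These cells and all the central intervals together hold $\mathcal O(\delta\kappa\rho^2)+o(\rho^2)$ points.

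Now consider $m$ consecutive cells in use. By the choice of $q$, both $\log q^i$ and $\log\xi_i$ vary by at most $\delta$ across them, while $i/m$ runs through all multiples of $1/m$ modulo 1. Their rounding factors therefore have average

$$\int_0^12^\theta\,d\theta+\mathcal O(\delta)=\frac1{\log2}+\mathcal O(\delta).$$

For large $\rho$, the total number of points is thus at most

$$\Big(\frac1{\log2}+\mathcal O(\delta)\Big)\frac\kappa{2\pi}\int_{-\rho}^\rho\sqrt{\rho^2-x^2}\,dx=\Big(\frac1{\log2}+\mathcal O(\delta)\Big)\frac{\kappa\rho^2}4.$$

Error $\varepsilon$ is reached by a stage with $\rho^2\sim2\sigma_1^2L$. There, $\kappa\rho^2/4=(1+\mathcal O(\delta))L/(2\sinh t)$. Compare with Lemma 5 and let $\delta\to0$. ∎

## 7 DISCUSSION

### 7.1 Locations and Weights

Huszár and Duvenaud (2012) asked how much of the advantage of SBQ comes from its weights and how much from its sample locations. On an interval, Proposition 1 answers this at leading order. Optimal weights alone give the rate $1/\sqrt{N!}$. No sequential choice of locations improves that rate for all $N$, whereas a joint choice squares it. Locations can still affect the factor $C^N$, which matters at small sample sizes.

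Table 1 collects the bounds. They hold for every design, so no improvement of the greedy criterion can remove them.

| Target | Bandwidth | Price $\Pi$ |
|---|---|---|
| any density on an interval | any | exactly 2 |
| tight density, any dimension | any | greater than 1.04 |
| Gaussian mixture on $\mathbb R$ | any | in $(1.001,2]$ |
| Gaussian mixture on $\mathbb R$ | $\ell\to\infty$ | $2-o(1)$ |
| Gaussian mixture on $\mathbb R$ | $\ell\to0$ | at most $1/\log2+o(1)$ |

*Table 1: The factor in sample size lost by the best sequential design.*

### 7.2 Adaptive Methods

The lower bounds also hold for the worst-case error of deterministic sequential methods that use the observed function values. Run such a method on $f=0$ to obtain a design. For any $f$ vanishing at its first $N$ points, the method cannot distinguish $f$ from $-f$ after $N$ evaluations. Its worst-case error on the unit ball of $\mathcal H$ is therefore at least $e_N$.

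## 8 CONCLUSIONS

We have shown that the rate-optimality of SBQ for Sobolev kernels does not extend to the Gaussian kernel, and that the cause is nesting itself. On an interval, every sequential method loses half of the optimal exponent. A fixed fraction is lost for explicit densities in every dimension, and for every Gaussian mixture on the line. For mixtures, the size of the loss depends on the bandwidth.

### 8.1 Future Work

We do not expect the constants 1.001 and 1.04 to be sharp, and we have no matching lower bound for Proposition 10. For mixtures we have not determined the rate of SBQ itself. Our results also leave open the price for Gaussian mixtures in two or more dimensions, including the planar example of Huszár and Duvenaud. Lemma 2 is useful when optimal rules nearly attain the dimension bound, and we do not know whether they do so there.
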